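# A Second Order Maximum Principle and Optimal Feedbacks for Nondegenerate Diffusions with Mean-Field Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a uniformly elliptic diffusion with bounded continuous coefficients, whose drift and volatility are controlled from an arbitrary compact set. The law of the state enters only through smooth running and terminal costs that do not involve the control. The maximum principle of Buckdahn, Li and Ma does not contain the second derivative with respect to the measure. We prove a pointwise necessary condition on this derivative, with no adjoint process: wherever an optimal control is not determined by the current state, the running cost satisfies the Lasry–Lions monotonicity inequality in the directions of the actions being mixed. As a consequence, for an open dense set of smooth running costs, every optimal relaxed control is a bang-bang feedback up to equivalent actions, so an optimal feedback exists without convexity in the control. For an even, real-analytic Schwartz pair interaction in dimension one, the same conclusion holds for all data if and only if the interaction is not monotone.

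**Keywords** Stochastic control · Maximum principle · Mean-field cost · Legendre–Clebsch condition · Bang-bang control

**Mathematics Subject Classification** 93E20 · 49K45 · 49N80 · 49J30

## 1 Introduction

This paper concerns necessary conditions, and the existence of optimal feedbacks, for the system

$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad t\in[0,T],\tag{1.1}$$

with the mean-field cost

$$J=\mathbb E\int_0^T f(t,X_t,u_t)\,dt+\int_0^TF(\mathbb P_{X_t})\,dt+G(\mathbb P_{X_T}).\tag{1.2}$$

The state is $d$-dimensional and the control takes values in a compact metric space $U$. The functions $b,\sigma,f$ are bounded and continuous, $a=\sigma\sigma^T$ is uniformly elliptic, and $F,G$ are smooth functions of the law. No convexity is assumed.

Buckdahn, Li and Ma [4] extended Peng's maximum principle [19] to mean-field systems with a nonconvex control set. Their key observation is that the terms containing $\partial_\mu^2$ are negligible under a spike variation. Spille and Stannat [20] gave these terms an adjoint equation of their own, which is again absent from the resulting principle.

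This absence has a price. Let $(\mu_t)$ be the flow of laws of a candidate control, and add to $J$ the term

$$\int_0^T\!\!\iint K(x-y)\,(\mathbb P_{X_t}-\mu_t)(dx)\,(\mathbb P_{X_t}-\mu_t)(dy)\,dt .$$

Whatever the smooth kernel $K$, the adjoint processes and the maximum condition of the candidate do not change. It is therefore natural to ask what optimality does say about $\partial_\mu^2$.

A second question is whether an optimal control exists at all. Relaxed optimal controls do exist. The standard passage from them to a feedback uses the Filippov–Roxin convexity condition [1, 6, 14, 15], which typically fails for the control sets that Peng's principle is designed for.

We answer the first question for controls that mix actions, and the answer settles the second for a large class of costs. To describe it, let $d=1$. Suppose that $u_i,u_i'$ belong to the support of the conditional law of an optimal control given $X_t=x_i$. Let $\delta b_i,\delta a_i$ be the corresponding differences of $b$ and $a$. For almost every $t$, and for points $x_i$ outside a $\mu_t$-null set, we show that

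$$\sum_{i,j}c_ic_j\Big(\delta b_i+\tfrac12\delta a_i\,\partial_y\Big)\Big(\delta b_j+\tfrac12\delta a_j\,\partial_z\Big)\partial_\mu^2F(\mu_t;y,z)\Big|_{y=x_i,\,z=x_j}\ \ge 0\tag{1.3}$$

for all real $c_i$. Neither an adjoint process nor the terminal cost appears. The Lasry–Lions inequality [16], familiar as a sufficient condition for uniqueness, is thus locally necessary for randomization to be optimal.

Mixing that is not negligible takes place on a set of positive Lebesgue measure, so (1.3) is very restrictive. In any dimension it excludes mixing for an open dense set of smooth $F$, simultaneously for all $b,\sigma,f,G$ as above. In dimension one it excludes mixing for every even, real-analytic Schwartz pair interaction whose Fourier transform takes a negative value. In these cases an optimal feedback exists and minimizing sequences cannot chatter. For nonzero monotone pair interactions, by contrast, there may be no optimal feedback.

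Condition (1.3) is an analogue of the generalized Legendre–Clebsch condition of Kelley and Goh [8, 10]. Second order stochastic maximum principles for singular controls were obtained in [21, 23] and, in a mean-field setting, in [9]. They involve adjoint processes that depend on the future of the unknown optimal trajectory. For uncontrolled volatility, the description of extreme occupation measures in [3] gives a route to feedbacks for concave costs. Our costs may have infinitely many convex directions.

Two further ideas have precedents. Bang-bang properties were derived from second variations in bilinear PDE control in [18]. For static interaction energies, positivity of the kernel on the support of a minimizer was combined with analyticity in [2].

The proof meets two obstacles. First, a change of volatility is a singular change of law, and the optimally controlled coefficients are only measurable, so we cannot differentiate the state equation. We work by duality instead, using a version of Lin's second derivative estimate [13, 17]. Second, the mixing set and the mixed actions are only measurable in time. The classical back-and-forth variation then leaves a residue that can outweigh the term being sought. We remove it by imposing a summable family of linear conditions, on a different time grid for each spatial mode.

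Our class is narrower than that of [4]. We do not treat dynamics that depend on the law, or costs that couple the law with the control. Ellipticity cannot simply be dropped (Remark 3.7).

Section 2 collects notation and known estimates, and Section 3 states the results. Section 4 introduces the variations, and Section 5 proves the main estimates. The maximum principle is proved in Section 6 and its consequences in Section 7.

## 2 Preliminaries

Let $\mathcal P$ be the space of probability measures on $\mathbb R^d$ with the weak topology. Let $\mathbb S^d$ be the space of symmetric matrices, with the product $\alpha:\alpha'=\operatorname{tr}(\alpha\alpha')$ and the associated norm. For $v=(\beta,\alpha)\in\mathbb R^d\times\mathbb S^d$ and $x\in\mathbb R^d$, put

$$L^v\varphi=\beta\cdot D\varphi+\tfrac12\alpha:D^2\varphi,\qquad \nu_{x,v}(\varphi)=L^v\varphi(x).$$

For $\lambda\in(0,1)$ let $\mathcal A_\lambda=\{(\beta,\alpha):|\beta|\le\lambda^{-1},\ \lambda I\le\alpha\le\lambda^{-1}I\}$. The inner product of $\ell^2$ is written $\langle\cdot,\cdot\rangle$, and $|E|$ is the Lebesgue measure of $E$.

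**Definition 2.1** A bounded continuous function $F:\mathcal P\to\mathbb R$ belongs to $\mathfrak F$ if there are functions $F'(\mu;x)$ and $F''(\mu;x,y)=F''(\mu;y,x)$ with the following properties.

(i) They are smooth in $x,y$, and all their space derivatives, including those of order zero, are bounded and jointly continuous.

(ii) Along every segment $\mu^\theta=\mu+\theta\rho$ in $\mathcal P$,

$$\frac{d}{d\theta}F(\mu^\theta)=\int F'(\mu^\theta;x)\,\rho(dx),\qquad \frac{d^2}{d\theta^2}F(\mu^\theta)=\iint F''(\mu^\theta;x,y)\,\rho(dx)\rho(dy).$$

The normalization $F'(\mu;0)=F''(\mu;0,y)=0$ makes these functions unique. Let $\|F\|_k$ be the largest of the suprema of $|F|$ and of the space derivatives of $F',F''$ of total order at most $k$. These norms define the topology of $\mathfrak F$. In the notation of [4], $\partial_\mu F=D_xF'$ and $\partial^2_\mu F=D_xD_yF''$.

For a functional $\nu$ with $\nu(1)=0$, such as a signed measure of mass zero or a sum of functionals $\nu_{x,v}$, we write

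$$Q_\mu(\nu)=(\nu\otimes\nu)\big(F''(\mu;\cdot,\cdot)\big).$$

The corresponding form for $G$ is $Q^G_\mu$. The coupling $F'$ is monotone in the sense of Lasry and Lions when every $Q_\mu$ is nonnegative on signed measures of mass zero.

An even Schwartz function $K$ defines the pair interaction $F_K(\mu)=\frac12\iint K(x-y)\mu(dx)\mu(dy)$. It satisfies $\|F_K\|_k\le C_k\|K\|_{C^k}$ and

$$Q_\mu(\nu)=(2\pi)^{-d}\int|\hat\nu(\xi)|^2\hat K(\xi)\,d\xi.\tag{2.1}$$

It is monotone exactly when $\hat K\ge0$.

We use three known facts about uniformly parabolic operators.

**Lemma 2.2** *Let $\lambda\in(0,1)$.*

(i) [11, Ch. 2] *If the drift and covariance of an Itô process $X$ take values in $\mathcal A_\lambda$, then $\mathbb E\int_0^Tg(t,X_t)\,dt\le N(d,\lambda,T)\|g\|_{L^{d+1}}$ for all Borel $g\ge0$.*

(ii) [12, Sect. 6.4] *Let $g^v(t,x)$ be continuous in $v\in\mathcal A_\lambda$ and smooth in $(t,x)$, with $g^v$ and each of its derivatives bounded uniformly in $v$. Then*
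$$\partial_t\Psi+\min_{v\in\mathcal A_\lambda}\{L^v\Psi+g^v\}=0,\qquad\Psi(T,\cdot)=0,$$
*has a solution in $C_b^{1,2}([0,T]\times\mathbb R^d)$.*

(iii) [13] *Let $\mathcal K\subset(0,T)\times\mathbb R^d$ be compact and let $R>0$. There are $N,\gamma_0>0$, depending only on $d,\lambda,T,\mathcal K,R$, with the following property. If $v(t,x)$ is Borel with values in $\mathcal A_\lambda$, if $0\le\psi\in C^{1,2}([0,T]\times\mathbb R^d)$, and if $g:=-(\partial_t+L^{v(t,x)})\psi\ge0$, then*
$$|\mathcal K\cap\{g\ge1\}|\le N\Big(\inf_{|x|\le R}\psi(0,x)\Big)^{\gamma_0}.$$

Part (iii) is the lower bound for potentials that underlies the parabolic Lin estimate. The form above follows from the one for a standard cylinder by covering $\mathcal K$ with finitely many rescaled cylinders.

## 3 Problem Formulation

**Assumption 3.1** *The set $U$ is a compact metric space. The functions $b,\sigma,f$, with values in $\mathbb R^d$, $\mathbb R^{d\times d}$ and $\mathbb R$, are bounded and continuous on $[0,T]\times\mathbb R^d\times U$. For some $\lambda$, the pair $e:=(b,a)$ takes values in $\mathcal A_\lambda$. The initial law $\mu_0$ has moments of all orders, and $F,G\in\mathfrak F$.*

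This assumption is in force from now on. We write $L\varphi(t,x,u)=L^{e(t,x,u)}\varphi(x)$.

A *relaxed control* consists of a filtered probability space, a continuous adapted process $X$ with $X_0\sim\mu_0$, and a progressive process $\Lambda$ with values in the probability measures on $U$, such that

$$\varphi(X_t)-\int_0^t\!\!\int_UL\varphi(s,X_s,u)\,\Lambda_s(du)\,ds$$

is a martingale for every $\varphi\in C_b^2$. Its cost is (1.2), with $f$ integrated against $\Lambda_t$. Ordinary controls have $\Lambda_t=\delta_{u_t}$. A *feedback* has $\Lambda_t=\delta_{\hat u(t,X_t)}$ for a Borel function $\hat u$.

The *occupation measure* of a relaxed control is

$$m=dt\,\mathbb E[\delta_{X_t}\otimes\Lambda_t]=dt\,m_t(dx,du)=dt\,\mu_t(dx)\,\kappa(t,x,du),\qquad\mu_t=\mathbb P_{X_t}.$$

For an ordinary control, $\kappa(t,x,\cdot)$ is the conditional law of $u_t$ given $X_t=x$. For a function $\zeta(t,x,u)$ we set

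$$\bar\zeta(t,x)=\int_U\zeta(t,x,u)\,\kappa(t,x,du),\qquad\zeta^\circ=\zeta-\bar\zeta .$$

Let $\mathcal R$ be the set of occupation measures, and let $\mathcal D=\{\varphi\in C_b^\infty([0,T]\times\mathbb R^d):\varphi(T,\cdot)=0\}$. The following facts are standard.

**Lemma 3.2** *A finite nonnegative measure $m$ belongs to $\mathcal R$ if and only if*

$$\int(\partial_t\varphi+L\varphi)\,dm=-\int\varphi(0,x)\,\mu_0(dx),\qquad\varphi\in\mathcal D.\tag{3.1}$$

*The set $\mathcal R$ is nonempty, convex and weakly compact, and $J$ is a continuous function on it. For each $m\in\mathcal R$, the moments of $\mu_t$ are bounded in $t$, and $\mu_t$ has a density for almost every $t$.*

*Proof* Itô's formula gives (3.1), even for $\varphi\in C_b^{1,2}$ vanishing at $T$. Conversely, (3.1) says that the time marginal of $m$ is Lebesgue measure and that $(\mu_t)$ solves the Fokker–Planck equation with the bounded coefficients $\bar e$. By the superposition principle [7, Theorem 2.6], the martingale problem for $\bar e$ has a solution with these marginals. Take $\Lambda_t=\kappa(t,X_t,\cdot)$.

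Constant controls show that $\mathcal R$ is nonempty. Boundedness of the coefficients gives uniform moment bounds, hence tightness. Condition (3.1) is closed and affine. For every $t$ and $\varphi\in C_b^2$,

$$\mu_t(\varphi)=\mu_0(\varphi)+\int_0^tm_s(L\varphi)\,ds.\tag{3.2}$$

So $\mu_t$, and therefore $J$, depends continuously on $m$. The last assertion follows from Lemma 2.2(i). □

In particular, optimal relaxed controls exist. The directions in which a control mixes at $(t,x)$ form the space

$$V(t,x)=\operatorname{span}\{e(t,x,u)-e(t,x,u'):\ u,u'\in\operatorname{supp}\kappa(t,x,\cdot)\}.$$

It is the range of the covariance matrix $\Sigma(t,x)=\int e^\circ\otimes e^\circ\,\kappa(t,x,du)$. We can now state the main theorem.

**Theorem 3.3** (Second order maximum principle) *Suppose that Assumption 3.1 holds, and consider an optimal relaxed control. For almost every $t$ there is a Borel set $S_t$ with $\mu_t(S_t)=1$ such that*

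$$Q_{\mu_t}\Big(\sum_{i=1}^n\nu_{x_i,v_i}\Big)\ge0\qquad\text{for all } n\ge1,\ x_i\in S_t,\ v_i\in V(t,x_i).\tag{3.3}$$

To draw consequences, we introduce for $n\ge1$ the finite symmetric matrices

$$\mathsf M_n(\mu,x)=\Big(\partial_x^\gamma\partial_y^{\gamma'}F''(\mu;x,x)\Big)_{n\le|\gamma|,|\gamma'|\le n+2},$$

and three alternative conditions.

**(C1)** For each $(\mu,x)$ there is an $n\ge1$ such that $\mathsf M_n(\mu,x)$ is negative definite.

**(C2)** The dimension is $d=1$. For each $\mu$, the kernel $F''(\mu;\cdot,\cdot)$ is real-analytic, and $Q_\mu$ is negative definite on some two-dimensional space of compactly supported signed measures of mass zero. If $a$ does not depend on $u$, a one-dimensional space is enough.

**(C3)** We have $F=F_K$, where $K$ is an even, real-analytic Schwartz function and $\hat K$ takes a negative value. Moreover, either $d=1$, or all differences $e(t,x,u)-e(t,x,u')$ lie in a fixed countable union of lines through the origin.

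The last alternative in (C3) covers every finite $U$ with $e(t,x,u)=e_0(t,x)+e_1(u)$.

**Theorem 3.4** (Feedback and bang-bang property) *Suppose that Assumption 3.1 and one of (C1)–(C3) hold. Write $c=(b,a,f)$.*

(i) *For every optimal relaxed control there is a Borel function $\hat u$ such that, $dt\otimes\mathbb P$-a.e.,*
$$c(t,X_t,u)=c(t,X_t,\hat u(t,X_t))\quad\text{for }\Lambda_t\text{-a.e. }u,$$
*and this vector is an extreme point of the convex hull of $c(t,X_t,U)$. In particular, an optimal feedback exists. If $u\mapsto c(t,x,u)$ is injective, then every optimal relaxed control is a feedback.*

(ii) *For every minimizing sequence $(X^n,\Lambda^n)$ there is an optimal feedback $\hat u$ such that, along a subsequence,*
$$\mathbb E\int_0^T\!\!\int_U\big|c(t,X^n_t,u)-c(t,X_t^n,\hat u(t,X^n_t))\big|\,\Lambda^n_t(du)\,dt\to0 .$$

**Theorem 3.5** *Condition (C1) holds on an open dense subset of $\mathfrak F$. It also holds for $F_K$ whenever $K$ is an even Schwartz function with $\hat K<0$ outside some ball.*

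**Theorem 3.6** *Let $K$ be an even Schwartz function with $\hat K\ge0$, and let $F=F_K$, $G=0$.*

(i) *For any dynamics as in Assumption 3.1, every relaxed control is optimal for a suitable bounded continuous $f=f(t,x)$.*

(ii) *Let $K\ne0$, $U=\{-1,1\}$, $b=(u,0,\dots,0)$, $\sigma=I$ and $\mu_0=\delta_0$. For a suitable such $f$, no feedback is optimal.*

Theorems 3.4 and 3.6 together give the one-dimensional dichotomy stated in the abstract.

**Remark 3.7** (i) Suppose that $U$ lies in a Euclidean space and that $b,\sigma$ are uniformly Lipschitz in $x$. Then the relaxed and strong formulations have the same value [15, Theorem 2.4], so the theorems apply to optimal controls in the sense of [4]. If moreover $\sigma$ is uncontrolled, the feedback of Theorem 3.4 has a strong solution [22]. The infimum is then attained in the Brownian filtration, enlarged by $X_0$.

(ii) Differentiate $J$ along segments of $\mathcal R$ at an optimal $m$. This shows that $m$ is an equilibrium of the mean-field game with running cost $f+F'(\mu_t;x)$ and terminal cost $G'(\mu_T;x)$. Under the hypotheses of Theorem 3.4, this game therefore has a pure feedback equilibrium without the convexity assumption of [14].

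(iii) Noise is needed. Let $d=1$, $\sigma=0$, $b=u\in\{-1,1\}$, $X_0=0$, $F=F_K$, $G=0$, and $f=Cx^2$ for $|x|\le T$. We have $F_K(\mu)\ge\frac12K(0)-\frac12\|K''\|_\infty\int x^2d\mu$. For large $C$ the only optimal state is thus $X\equiv0$, which requires mixing whatever $K$ is.

## 4 Variational Equations

In Sections 4–6 we fix an optimal $m\in\mathcal R$. Let

$$\mathcal N=\text{the closure in }L^1(m)\text{ of }\{\partial_t\varphi+L\varphi:\varphi\in\mathcal D\}.$$

We say that $h\in L^\infty(m)$ solves the *variational equation* if

$$\int h\,(\partial_t\varphi+L\varphi)\,dm=0,\qquad\varphi\in\mathcal D.\tag{4.1}$$

By the Hahn–Banach theorem, $\zeta\in L^1(m)$ belongs to $\mathcal N$ if and only if $\int h\zeta\,dm=0$ for every solution $h$. This duality goes back to the study of extremal measures in [5].

**Lemma 4.1** *Let $h$ solve (4.1). The formula $\rho_t(\varphi)=\int_0^tm_s(hL\varphi)\,ds$ defines signed measures with $|\rho_t|\le\|h\|_\infty\mu_t$, and*

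$$\int_0^TQ_{\mu_t}(\rho_t)\,dt+Q^G_{\mu_T}(\rho_T)\ge0.\tag{4.2}$$

*Proof* If $|\theta|\,\|h\|_\infty\le1$, then $(1+\theta h)m\in\mathcal R$ by Lemma 3.2. By (3.2), its flow is $\mu_t+\theta\rho_t$. These measures are nonnegative, which gives the bound on $\rho_t$. The left side of (4.2) is the second derivative of $\theta\mapsto J((1+\theta h)m)$ at the interior minimum $\theta=0$. □

We next write (4.2) in coordinates.

**Lemma 4.2** *There are countably many functions $\varphi_j\in C_c^\infty(\mathbb R^d)$ and weights $s_j\in(0,1]$, with $\sum_js_j<\infty$, such that the following hold.*

(i) *The function $\Theta:=(L\varphi_j/s_j)_j$ belongs to $L^2(m;\ell^2)$.*

(ii) *There are symmetric operators $\mathsf Q(\mu)$ on $\ell^2$, uniformly bounded and with entries continuous in $\mu$, such that*
$$Q_\mu(\nu)=\langle\mathsf Q(\mu)y,y\rangle,\qquad y=(\nu(\varphi_j))_j,$$
*whenever $\nu(\varphi)=\sum_{|\gamma|\le2}\int g_\gamma\,\partial^\gamma\varphi\,d\mu_t$ with bounded $g_\gamma$. The same is true for $G$, with operators $\mathsf Q^G(\mu)$.*

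*Proof* Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{i\in\mathbb Z^d}\chi(x-i)=1$. Let $(\tau_k)_{k\in\mathbb Z^d}$ be the real trigonometric basis of $L^2((-2,2)^d)$. Write $[i]=1+|i|$, and for $j=(i,k)$ set

$$\varphi_j(x)=[i]^d[k]^{-2d-3}(\chi\tau_k)(x-i),\qquad s_j=([i][k])^{-d-1}.$$

For $|\gamma|\le2$ we have $\sum_j|\partial^\gamma\varphi_j(x)/s_j|^2\le C(1+|x|)^{4d+2}$. This proves (i).

For each pair $i,i'$, multiply $F''(\mu;i+\cdot,i'+\cdot)$ by a fixed cutoff that is supported in $(-2,2)^{2d}$ and equals one on $[-1,1]^{2d}$. For every $N$, its Fourier coefficients are bounded by $C_N([k][k'])^{-N}$, uniformly in $i,i',\mu$. Summing over the partition of unity gives

$$F''(\mu;x,y)=\sum_{j,j'}\mathsf Q_{jj'}(\mu)\varphi_j(x)\varphi_{j'}(y),\qquad|\mathsf Q_{jj'}(\mu)|\le C([i][i'][k][k'])^{-d}.$$

The matrices $\mathsf Q(\mu)$ thus have bounded Hilbert–Schmidt norms. By the Cauchy–Schwarz inequality, the series and its derivatives up to order two in each variable have a polynomial majorant. We may therefore apply $\nu\otimes\nu$ term by term. □

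For $y\in\ell^2$ write $sy=(s_jy_j)_j$. On the Hilbert space $\mathcal H=L^2(0,T;\ell^2)\times\ell^2$ consider the bounded quadratic form

$$\mathbf Q(y,z)=\int_0^T\langle\mathsf Q(\mu_t)y(t),y(t)\rangle\,dt+\langle\mathsf Q^G(\mu_T)z,z\rangle .$$

Let $\mathcal Y\subset\mathcal H$ be the linear space of pairs $(y,y(T))$, where

$$y(t)=\int_0^tm_r(h\,s\Theta)\,dr$$

and $h$ solves (4.1).

**Lemma 4.3** *The form $\mathbf Q$ is nonnegative on $\mathcal Y$. If $(g,g_T)\in\mathcal H$ is orthogonal to $\mathcal Y$, and $\Phi(t)=g_T+\int_t^Tg(r)\,dr$, then $\langle s\Phi,\Theta\rangle\in\mathcal N$.*

*Proof* The first claim is (4.2), since $y_j(t)=\rho_t(\varphi_j)$. For the second, Fubini's theorem gives

$$0=\int_0^T\langle g,y\rangle\,dt+\langle g_T,y(T)\rangle=\int h\,\langle s\Phi,\Theta\rangle\,dm$$

for every solution $h$ of (4.1). □

## 5 Main Estimates

Nothing so far shows that (4.1) has nonzero solutions. The next estimate is the dual form of the statement that it has many.

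**Proposition 5.1** *For every $\varepsilon>0$ there is $\delta>0$ such that*

$$\zeta\in\mathcal N,\quad\|\bar\zeta\|_{L^1(m)}<\delta\qquad\Longrightarrow\qquad m(|\zeta^\circ|>\varepsilon)\le\varepsilon .$$

*Proof* The maps $\zeta\mapsto\bar\zeta$ and $\zeta\mapsto\zeta^\circ$ are continuous on $L^1(m)$. By Fatou's lemma, it suffices to treat $\zeta=\partial_t\varphi+L\varphi$ with $\varphi\in\mathcal D$. In that case

$$|\zeta^\circ|\le C(|D\varphi|+|D^2\varphi|).\tag{5.1}$$

Let $\Psi$ be the solution in Lemma 2.2(ii) for

$$g^v=\big((\partial_t\varphi+L^v\varphi)^2+\delta^2\big)^{1/2}.$$

Since $\bar e(t,x)\in\mathcal A_\lambda$, we have $\partial_t\Psi+L^{\bar e}\Psi\ge-|\bar\zeta|-\delta$. Applying (3.1) to $\Psi$ gives

$$\int\Psi(0,x)\,\mu_0(dx)\le(1+T)\delta.\tag{5.2}$$

Let $v^*=(\beta^*,\alpha^*)(t,x)$ be a Borel minimizer in the equation for $\Psi$. Then

$$-(\partial_t+L^{v^*})\Psi\ge|(\partial_t+L^{v^*})\varphi| .$$

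So $\psi_\pm=\Psi\pm\varphi$ are bounded supersolutions that vanish at time $T$. They are nonnegative by the parabolic maximum principle. Fix $R$ with $\mu_0(|x|\le R)\ge\frac12$. As $\psi_++\psi_-=2\Psi$, estimate (5.2) yields

$$\inf_{|x|\le R}\psi_\pm(0,x)\le4(1+T)\delta .$$

We now use Lin's device [17] of perturbing the operator. For $\psi=\psi_+$ or $\psi_-$ put

$$v'=\Big(\beta^*-\frac{D\psi}{|D\psi|},\ \alpha^*-\frac\lambda2\,\frac{D^2\psi}{|D^2\psi|}\Big),$$

with the convention $0/0=0$. Then $v'$ takes values in $\mathcal A_{\lambda/2}$, and

$$-(\partial_t+L^{v'})\psi\ge|D\psi|+\tfrac\lambda4|D^2\psi| .$$

Apply Lemma 2.2(iii) to a constant multiple of $\psi/\varepsilon$. Using (5.1) and $2\varphi=\psi_+-\psi_-$, we obtain for every compact $\mathcal K\subset(0,T)\times\mathbb R^d$

$$\big|\mathcal K\cap\{\max_u|\zeta^\circ|>\varepsilon\}\big|\le N(\delta/\varepsilon)^{\gamma_0},$$

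with $N,\gamma_0$ independent of $\varphi$ and $\delta$. Choose $\mathcal K$ so that the complement of $\mathcal K\times U$ has $m$-measure at most $\varepsilon/2$. By Lemma 2.2(i), the claim holds once $\delta$ is small enough. □

The next lemma turns this estimate into a compactness property.

**Lemma 5.2** *Let $\Xi_n\to0$ weakly in $L^2(0,T;\ell^2)$, and suppose that $\langle\Xi_n,\Theta\rangle\in\mathcal N$ for all $n$. Then $\langle\Xi_n,\Theta^\circ\rangle\to0$ in $L^1(m)$.*

*Proof* For every Borel set $A$,

$$\int_A|\langle\Xi_n,\Theta^\circ\rangle|\,dm\le\|\Xi_n\|_{L^2}\,\|\mathbf 1_A\Theta^\circ\|_{L^2(m)}.$$

The sequence is therefore uniformly integrable, and it is enough to prove convergence in measure.

Fix $\varepsilon$, and take $\delta$ from Proposition 5.1. Choose $k(t,x)$ with finitely many nonzero coordinates, all smooth and compactly supported, such that

$$\sup_n\|\Xi_n\|_{L^2}\,\|\bar\Theta-k\|_{L^2(m)}<\delta/2 .$$

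Put $I_n(t)=\int_t^T\Xi_n(r)\,dr$ and $\phi_n=-\langle I_n,k\rangle$. Then

$$(\partial_t+L)\phi_n=\langle\Xi_n,k\rangle+r_n,\qquad r_n=-\langle I_n,(\partial_t+L)k\rangle .$$

This function belongs to $\mathcal N$, as one sees by approximating $\Xi_n$ in $L^2$ by smooth functions. Weak convergence and dominated convergence give $r_n\to0$ in $L^1(m)$.

Hence $\zeta_n=\langle\Xi_n,\Theta-k\rangle-r_n$ belongs to $\mathcal N$, and $\|\bar\zeta_n\|_{L^1(m)}<\delta$ for large $n$. Since $k$ does not depend on $u$, we have $\zeta_n^\circ=\langle\Xi_n,\Theta^\circ\rangle-r_n^\circ$. Proposition 5.1 gives

$$\limsup_n\,m\big(|\langle\Xi_n,\Theta^\circ\rangle|>2\varepsilon\big)\le\varepsilon .\qquad\square$$

## 6 Proof of Theorem 3.3

Let $w\in L^\infty(m)$ satisfy $\bar w=0$, and put $\nu^w_t(\varphi)=m_t(wL\varphi)$. We first prove that

$$Q_{\mu_t}(\nu_t^w)\ge0\qquad\text{for a.e. }t.\tag{6.1}$$

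Set $Z(t)=m_t(w\Theta)=m_t(w\Theta^\circ)$. Then $Z\in L^2(0,T;\ell^2)$, and the coordinates of $\nu_t^w$ are $sZ(t)$.

Suppose that (6.1) fails. Then there are $c_0>0$ and a set $E\subset[0,T]$ with $|E|>0$ on which

$$\langle\mathsf Q(\mu_t)\,sZ(t),sZ(t)\rangle\le-c_0,\qquad|Z(t)|\le1/c_0 .$$

Replacing $w$ by $w\mathbf 1_E$, we may assume that $Z=0$ outside $E$. Below, $C$ denotes constants that do not depend on $n$.

*Step 1: functionals that vanish on $\mathcal Y$.* Let $\chi\in L^2(E)$ and $Y\in\mathcal Y$, and put $r=(\chi\,sZ,0)+Y$. By Lemma 4.3,

$$0\le\mathbf Q(Y)=\mathbf Q\big(r-(\chi\,sZ,0)\big)\le-c_0\|\chi\|^2+C\|\chi\|\|r\|+C\|r\|^2 .$$

Hence $\|\chi\|\le C\|r\|$. The map $r\mapsto\chi$ is thus well defined, linear and bounded. Extend it to a bounded operator $\Pi:\mathcal H\to L^2(E)$.

For $\vartheta\in L^2(0,T)$ define

$$(g,g_T)=\Pi^*(\vartheta|_E),\qquad\Phi(t)=g_T+\int_t^Tg(r)\,dr.$$

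These objects depend linearly on $\vartheta$. The operator $\Pi$ vanishes on $\mathcal Y$ and maps $(\chi\,sZ,0)$ to $\chi$. Together with Lemma 4.3, this gives

$$\|(g,g_T)\|_{\mathcal H}\le C\|\vartheta\|_{L^2},\qquad\langle g,sZ\rangle=\vartheta\mathbf 1_E\ \text{ a.e.},\qquad\langle s\Phi,\Theta\rangle\in\mathcal N.\tag{6.2}$$

*Step 2: choice of an oscillating $\vartheta$.* Divide $[0,T]$ into $n$ equal intervals $I_1,\dots,I_n$. For $p\in[-1,1]^n$ let

$$\vartheta(t)=\sum_{i=1}^np_i\mathbf 1_{I_i}(t)\sin(\pi nt/T).$$

This function is Lipschitz, vanishes at $0$ and $T$, and satisfies $|\vartheta|\le1$ and $|\vartheta'|\le\pi n/T$.

Fix $\eta>0$ with $\eta T\sum_js_j\le|E|/4$, and put $n_j=\lfloor\eta ns_j\rfloor$. We impose on $p$ the homogeneous linear conditions

$$\Phi_j(lT/n_j)=0,\qquad l=1,\dots,n_j,\quad\text{for all }j\text{ with }n_j\ge1.\tag{6.3}$$

There are at most $n|E|/(4T)$ of them. Choose $p$ to be an extreme point of the polytope that they cut out of $[-1,1]^n$. The number of coordinates of $p$ in $(-1,1)$ is at most the number of conditions, since otherwise $p$ could be moved in two opposite directions.

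Denote the resulting functions by $\vartheta_n,g^n,\Phi^n$. The intervals on which $|p_i|<1$ have total length at most $|E|/4$. By the Riemann–Lebesgue lemma,

$$\liminf_n\int_E\vartheta_n^2\,dt\ge\frac{|E|}2-\frac{|E|}4>0.\tag{6.4}$$

We claim that $\Xi_n:=n\,s\Phi^n$ is bounded in $L^2(0,T;\ell^2)$. If $n_j\ge1$, then $n_j\ge\eta ns_j/2$, and (6.3) with Poincaré's inequality gives

$$ns_j\|\Phi^n_j\|_{L^2}\le ns_j\frac T{n_j}\|g_j^n\|_{L^2}\le\frac{2T}\eta\|g^n_j\|_{L^2}.$$

If $n_j=0$, then $ns_j<1/\eta$, and therefore

$$ns_j\|\Phi_j^n\|_{L^2}\le\eta^{-1}\big(T\|g^n_j\|_{L^2}+\sqrt T\,|g^n_{T,j}|\big).$$

Summing the squares over $j$ and using (6.2) proves the claim.

*Step 3: compactness.* Pass to a subsequence along which $\Xi_n\to\Xi$ weakly. Since $\mathcal N$ is weakly closed, (6.2) implies $\langle\Xi,\Theta\rangle\in\mathcal N$. Apply Lemma 5.2 to $\Xi_n-\Xi$, multiply by $w$, and integrate against $m_t$. We find that $\langle\Xi_n,Z\rangle$ converges strongly in $L^1(0,T)$.

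The functions $\vartheta_n'/n$ are uniformly bounded and their primitives tend to zero uniformly. They therefore tend to zero weakly-$*$ in $L^\infty$. It follows that

$$\int_0^T\frac{\vartheta_n'}n\,\langle\Xi_n,Z\rangle\,dt\to0.\tag{6.5}$$

*Step 4: the contradiction.* Let $\tilde Z\in C^1([0,T];\ell^2)$. Since $(\Phi^n)'=-g^n$, integration by parts gives

$$\int_0^T\vartheta_n\langle g^n,s\tilde Z\rangle\,dt=\int_0^T\frac{\vartheta_n'}n\langle\Xi_n,\tilde Z\rangle\,dt+\frac1n\int_0^T\vartheta_n\langle\Xi_n,\tilde Z'\rangle\,dt .$$

The last term tends to zero. Replacing $\tilde Z$ by $Z$ in the other two terms changes them by at most $C\|Z-\tilde Z\|_{L^2}$, with $C$ independent of $\tilde Z$. By (6.2) and (6.5),

$$\limsup_n\int_E\vartheta_n^2\,dt\le C\|Z-\tilde Z\|_{L^2}.$$

The right side can be made arbitrarily small, which contradicts (6.4). This proves (6.1).

*Step 5: localization in space.* Let $\omega$ range over a countable, uniformly dense subset of $C_c(\mathbb R^d;\mathbb R^d\times\mathbb S^d)$. Apply (6.1) with $w=\omega(x)\cdot e^\circ(t,x,u)$. Outside a single null set of times,

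$$Q_{\mu_t}\Big(\int\nu_{x,\,\Sigma(t,x)\omega(x)}\,\mu_t(dx)\Big)\ge0\tag{6.6}$$

for all these $\omega$. The left side is continuous in $\omega\in L^1(\mu_t)$, so (6.6) holds for every $\omega\in L^1(\mu_t)$.

Let $S_t$ be the set of points of $\operatorname{supp}\mu_t$ that are Lebesgue points of $\Sigma(t,\cdot)$ with respect to $\mu_t$. It has full measure. Given $x_i\in S_t$ and $v_i=\Sigma(t,x_i)\omega_i\in V(t,x_i)$, take

$$\omega=\sum_i\omega_i\,\frac{\mathbf 1_{B_r(x_i)}}{\mu_t(B_r(x_i))}$$

in (6.6), and let $r\to0$. This gives (3.3). □

## 7 Proofs of Theorems 3.4–3.6

We first show that (C1)–(C3) leave no room for mixing. In the next two lemmas, $\mu\in\mathcal P$ is fixed, $S\subset\mathbb R^d$ is a Borel set with $|S|>0$, and $x\mapsto v(x)=(\beta(x),\alpha(x))$ is a Borel map on $S$ that never vanishes. We write $\nu_x=\nu_{x,v(x)}$ and suppose that

$$Q_\mu\ge0\quad\text{on }\operatorname{span}\{\nu_x:x\in S\}.\tag{7.1}$$

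**Lemma 7.1** *There is a point $x_0$ at which none of the matrices $\mathsf M_n(\mu,x_0)$, $n\ge1$, is negative definite.*

*Proof* After shrinking $S$, either $\alpha\ne0$ throughout $S$, in which case we put $l=2$, or $\alpha=0$ throughout $S$, in which case we put $l=1$. By Lusin's theorem we may also assume that $S$ is compact and $v$ is continuous on $S$. Let $x_0\in S$ be a point of density, and let $A$ be the part of order $l$ of $L^{v(x_0)}$.

Fix $n$, and let $P_k$ denote the polynomials of degree at most $k$. The nonzero homogeneous operator $A$ maps $P_{n+l}$ onto $P_n$, because its transpose is multiplication by a nonzero polynomial. Let $N=\dim P_n$, and choose points $z_1,\dots,z_N$ such that evaluation at them is an isomorphism $P_n\to\mathbb R^N$. Then

$$P_{n+2}\ni q\mapsto(Aq(z_i))_i\in\mathbb R^N\quad\text{is onto.}\tag{7.2}$$

Since $x_0$ is a point of density, there are $x_i^r\in S$ with $(x_i^r-x_0)/r\to z_i$ as $r\to0$. Since $N>\dim P_{n-1}$, there is a unit vector $p^r\in\mathbb R^N$ such that

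$$\nu^r=r^l\sum_ip_i^r\,\nu_{x^r_i}$$

vanishes on $P_{n-1}$. For each fixed $q\in P_{n+2}$,

$$\nu^r\big(q((\cdot-x_0)/r)\big)=\sum_ip_i^r\,Aq(z_i)+o(1).$$

Put $c^r_\gamma=\nu^r((\cdot-x_0)^\gamma)/\gamma!$ and $M_r=\max_{|\gamma|\le n+2}|c_\gamma^r|$. By (7.2), there is $c_1>0$ with $M_r\ge c_1r^{n+2}$ for small $r$. On the other hand, Taylor's formula gives

$$\Big|\nu^r(\varphi)-\sum_{n\le|\gamma|\le n+2}c^r_\gamma\,\partial^\gamma\varphi(x_0)\Big|\le Cr^{n+3}\|\varphi\|_{C^{n+3}}.$$

Along a subsequence, $\nu^r/M_r$ thus converges in the dual norm of $C_b^{n+3}$ to a nonzero functional

$$\nu(\varphi)=\sum_{n\le|\gamma|\le n+2}c_\gamma\,\partial^\gamma\varphi(x_0).$$

By (7.1), $Q_\mu(\nu)\ge0$. This number is the value of the quadratic form $\mathsf M_n(\mu,x_0)$ at $(c_\gamma)$. □

**Lemma 7.2** *Suppose in addition that $F''(\mu;\cdot,\cdot)$ is real-analytic.*

(i) *If $d=1$, then $Q_\mu$ is not negative definite on any two-dimensional space of compactly supported signed measures of mass zero. If moreover $\alpha=0$ on $S$, then $Q_\mu$ is nonnegative on all such measures.*

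(ii) *If $v(x)=v$ is constant, then $Q_\mu\ge0$ at the functional $\varphi\mapsto\int\psi\,L^v\varphi\,dx$, for every $\psi\in C_c^\infty(\mathbb R^d)$.*

*Proof* We may assume that $S$ is bounded. Let $I$ be an open cube containing $S$ and the supports in question. For small $\varepsilon$, the kernel $F''(\mu;\cdot,\cdot)$ extends to a bounded holomorphic function on $O\times O$, where $O=I+\mathrm i(-\varepsilon,\varepsilon)^d$.

Let $\mathfrak A$ be the real Hilbert space of square integrable holomorphic functions on $O$ that are real on $I$. The kernel belongs to the Hilbert tensor product $\mathfrak A\otimes\mathfrak A$, so $Q_\mu$ is a continuous form on $\mathfrak A^*$. Distributions with compact support in $I$ act continuously on $\mathfrak A$. The closed span of $\{\nu_x:x\in S\}$ in $\mathfrak A^*$ is the annihilator of

$$\mathfrak S=\{\varphi\in\mathfrak A:\nu_x(\varphi)=0\text{ for all }x\in S\}.$$

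By (7.1), $Q_\mu$ is nonnegative on this annihilator.

(i) Let $\varphi,\psi\in\mathfrak S$. On $S$, the vectors $(\varphi',\varphi'')$ and $(\psi',\psi'')$ are orthogonal to the same nonzero vector. So the Wronskian of $\varphi'$ and $\psi'$ vanishes on $S$, and hence identically. By analyticity, $\varphi'$ and $\psi'$ are linearly dependent. Thus $\mathfrak S\subset\operatorname{span}\{1,\varphi_0\}$ for some $\varphi_0$.

Every two-dimensional space of measures of mass zero contains a nonzero element that annihilates $\varphi_0$. This proves the first claim. If $\alpha=0$ on $S$, then $\mathfrak S$ consists of constants, which proves the second.

(ii) If $\varphi\in\mathfrak S$, the analytic function $L^v\varphi$ vanishes on $S$, and hence on $I$. So the given functional annihilates $\mathfrak S$. □

*Proof of Theorem 3.4* We first show that

$$\Sigma=0\quad m\text{-a.e., for every optimal }m.\tag{7.3}$$

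If not, there is a time $t$ at which (3.3) holds, $\mu_t$ has a density, and $S=S_t\cap\{\Sigma(t,\cdot)\ne0\}$ has positive measure. Let $v(x)$ be the first nonzero column of $\Sigma(t,x)$. Then (7.1) holds with $\mu=\mu_t$. Lemma 7.1 contradicts (C1), and Lemma 7.2(i) contradicts (C2).

Now assume (C3). The set $\{\hat K<0\}$ is open, symmetric and nonempty. The real Schwartz functions $\psi$ with $\hat\psi$ supported in it form an infinite-dimensional space. The symbol of $L^v$ is nonzero almost everywhere when $v\ne0$. By (2.1), the form $Q_\mu$ is therefore negative at $\varphi\mapsto\int\psi L^v\varphi\,dx$ for each nonzero $\psi$ in this space. After a cutoff, the same holds on a two-dimensional space of $\psi\in C_c^\infty$.

If $d=1$, the choice $L^v=d/dx$ shows that (C2) holds. In the other case of (C3), one of the countably many lines is contained in $V(t,x)$ for all $x$ in a subset of $S$ of positive measure. We may then take $v(x)$ constant, and Lemma 7.2(ii) gives a contradiction. This proves (7.3).

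(i) Let $m=dt\,\mu_t\,\kappa$ be optimal. By measurable selection, choose a kernel $\kappa'(t,x,\cdot)$ that maximizes the variance of $c(t,x,\cdot)$ among all probability measures on $U$ under which $c$ has mean $\bar c(t,x)$. By Lemma 3.2, $m'=dt\,\mu_t\,\kappa'$ belongs to $\mathcal R$. It has the same flow and cost as $m$, so it is optimal. By (7.3), $e=\bar e$ holds $m'$-a.e.

Let $\hat u(t,x)$ be a Borel minimizer of $f(t,x,\cdot)$ on the compact set $\{u:e(t,x,u)=\bar e(t,x)\}$. On the null set where this set is empty, give $\hat u$ a fixed value. The measure $dt\,\mu_t\,\delta_{\hat u}$ also belongs to $\mathcal R$ and has the same flow. Since $f\ge f(\cdot,\hat u)$ holds $m'$-a.e. and $m'$ is optimal, equality holds $m'$-a.e.

Thus the maximal variance is zero almost everywhere, and $\bar c=c(\cdot,\hat u)$. Every probability measure on $U$ under which $c$ has mean $\bar c(t,x)$ is then carried by $\{u:c(t,x,u)=\bar c(t,x)\}$. This applies to $\kappa$, and it also says that $\bar c(t,x)$ is an extreme point. The process $X$ therefore solves the martingale problem for the feedback $\hat u$, at the same cost.

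(ii) By Lemma 3.2, a subsequence of the occupation measures $m^n$ converges weakly to an optimal $m$. Let $\hat u$ be its feedback, and put $\hat c=c(\cdot,\hat u)$. By the theorems of Lusin and Tietze, there are uniformly bounded continuous functions $c_\varepsilon(t,x)$ that equal $\hat c$ outside a set of Lebesgue measure at most $\varepsilon$. Lemma 2.2(i) gives

$$\limsup_n\int|c-\hat c|\,dm^n\le\int|c-c_\varepsilon|\,dm+C\varepsilon^{1/(d+1)}\le2C\varepsilon^{1/(d+1)}.$$

Let $\varepsilon\to0$. □

*Proof of Theorem 3.5* Let $\mathcal O$ be the set of $F\in\mathfrak F$ for which there are $n\ge1$ and $c_0>0$ with $\mathsf M_n(\mu,x)\le-c_0I$ for all $\mu,x$. This set is open, and its elements satisfy (C1).

To prove density, fix $F$ and $n$. For $R\ge1$ put

$$K_R(z)=R^{-2n+1/2}e^{-R^2|z|^2/2}.$$

Then $\|F_{K_R}\|_{2n-1}\le C_nR^{-1/2}$. By (2.1), the matrix $\mathsf M_n$ of $F_{K_1}$ is a constant positive definite matrix $(\Gamma_{\gamma\gamma'})$. By scaling, the matrix of $F_{K_R}$ satisfies

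$$R^{-2n+1/2}\big(R^{|\gamma|+|\gamma'|}\,\Gamma_{\gamma\gamma'}\big)\ge c_nR^{1/2}I$$

for some $c_n>0$. Hence $F-F_{K_R}\in\mathcal O$ for large $R$. Since $n$ is arbitrary, $\mathcal O$ is dense.

Finally, suppose that $\hat K<0$ for $|\xi|\ge R$. By (2.1), the quadratic form of $\mathsf M_n$ at $(c_\gamma)$ is

$$(2\pi)^{-d}\int|q(\xi)|^2\hat K(\xi)\,d\xi,\qquad q(\xi)=\sum_\gamma c_\gamma(\mathrm i\xi)^\gamma=q_n+q_{n+1}+q_{n+2},$$

where $q_k$ is homogeneous of degree $k$. Let $\|q\|^2$ be the sum of the squared $L^2$ norms of the $q_k$ on the unit sphere.

The ball $|\xi|\le R$ contributes at most $CR^{2n}\|q\|^2$. The functions $1,r,r^2$ are linearly independent on $[2R,3R]$, so the annulus $2R\le|\xi|\le3R$ contributes at most $-c_0(2R)^{2n}\|q\|^2$. The remaining contribution is nonpositive. The constants $C,c_0>0$ do not depend on $n$, so $\mathsf M_n$ is negative definite for large $n$. □

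*Proof of Theorem 3.6* (i) Let $(\mu_t)$ be the flow of the given control $m$, and put $f(t,x)=-(K*\mu_t)(x)$. For any $m'\in\mathcal R$ with flow $(\mu_t')$,

$$J(m')-J(m)=\frac1{2(2\pi)^d}\int_0^T\!\!\int|\hat\mu'_t-\hat\mu_t|^2\,\hat K\,d\xi\,dt\ge0.\tag{7.4}$$

(ii) Apply (i) to $\Lambda\equiv\frac12(\delta_{-1}+\delta_1)$. Its state is a Brownian motion, with Gaussian density $p(t,x)$. Suppose that a feedback $\hat u$ is optimal, with flow $(\mu_t')$.

By (7.4), $\hat\mu_t'=\hat\mu_t$ on the nonempty open set $\{\hat K>0\}$ for almost every $t$. Both measures have Gaussian tails, so their Fourier transforms are analytic, and $\mu'_t=\mu_t$.

Subtracting the two Fokker–Planck equations gives $\partial_{x_1}(\hat u\,p)=0$ in the sense of distributions. An integrable function that does not depend on $x_1$ vanishes. This contradicts $|\hat u|=1$. □
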